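\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx,fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\hd}{\hat d}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Witness}{\textit{Witness}}
\newcommand{\Filter}{\textit{Filter}}

\title{Tight Robustness Bounds for\\ Locally Differentially Private Degree Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In locally differentially private (LDP) degree estimation, $n$ users privatize their adjacency lists, and $m$ of them may poison their inputs or their responses. Roy Chowdhury, Imola and Chaudhuri proved that response poisoning is the more harmful attack on non-interactive protocols that randomize each edge separately. They conjectured that the same holds for all protocols. We make three contributions. First, we prove the conjecture, even for fully interactive protocols, and determine the optimal error up to absolute constants for all $n$, $m$, $\epsilon$ and all failure probabilities $\delta\le 1/10$. For $\epsilon\le1$ it is $\Theta(\min\{n,(m+\sqrt{n\ln(n/\delta)})/\epsilon\})$ under response poisoning. Second, we give a one-round protocol whose leading constant is optimal over a wide range of parameters. At high privacy it improves the previous guarantee by a factor of at least four. Third, we show that the extra harm of response poisoning can be confined to $\tilde O(1/\epsilon^2)$ users. For $k\le m/20$, the optimal $k$-th largest error is $\tilde\Theta(\min\{n,\,m+\sqrt n/\epsilon+m/(\epsilon\sqrt k)\})$. As a result, the $\ell_1$ error of the degree vector improves by a factor of up to $1/\epsilon$.
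\end{abstract}

\section{Introduction}\label{sec:intro}
In a decentralized social network, nobody holds the friendship graph. An aggregator who wants to rank users by degree has to ask the users themselves. Edge local differential privacy (LDP) lets them answer without exposing any single friendship. It also helps dishonest users, because a false report can be passed off as noise. A group of fake accounts may use this to promote one of its members, or to make an honest user look like a cheat.

Roy Chowdhury, Imola and Chaudhuri~\cite{RIC} formalized this problem. They distinguished \emph{input poisoning}, in which $m$ malicious users run the protocol on false data, from \emph{response poisoning}, in which they send arbitrary messages. Their protocols have error $\tilde O(m+\sqrt n/\epsilon)$ and $\tilde O(m/\epsilon+\sqrt n/\epsilon)$, respectively. Their lower bounds match these up to a factor $\sqrt{\ln(n/\delta)}$ for non-interactive protocols with $\epsilon<1/2$ and $m<n/10$. However, the term $m/\epsilon$, which separates the two attacks, was proved only for \emph{bitwise factorable} protocols, in which each bit of a list is randomized independently. This class excludes the Laplace mechanism, and hence also their best protocol, \textit{Hybrid}. They conjectured that the restriction can be dropped. To our knowledge, these are still the best bounds for the problem.

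We prove the conjecture and then ask two finer questions. How large is the optimal error exactly, and how many users must suffer it? Our main contributions are as follows (see also Table~\ref{tab:results}).

\begin{itemize}
\item \textbf{Tight Lower Bounds for All Protocols.} Under response poisoning, the honest and malicious errors of every edge LDP protocol sum to at least $\min\{n-1,\lfloor m/(1-e^{-\epsilon})\rfloor\}$, however many rounds it uses (Thm.~\ref{thm:poison}). We also show that the factor $\sqrt{\ln(n/\delta)}$ is necessary, even against one malicious user (Thm.~\ref{thm:noise}). This determines the optimal error for both attacks at every privacy level (Thm.~\ref{thm:main}).

\item \textbf{A Protocol with the Optimal Leading Constant.} Our one-round protocol \Witness{} collects the same reports as \textit{Hybrid}. Suppose that $\epsilon=O(1)$ and the optimal error is $o(n)$. Then \Witness{} is within a factor $1+o(1)$ of optimal if $\delta$ is negligible, if poisoning dominates the noise, or if $m=n^{o(1)}$. Otherwise it is within a factor $2+o(1)$ (Thms.~\ref{thm:sharp} and~\ref{thm:main}).

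\item \textbf{Confining Response Poisoning to a Few Users.} A second aggregator, \Filter{}, gives all but $\tilde O(1/\epsilon^2)$ users the guarantees previously known only for input poisoning (Thm.~\ref{thm:filter}). Its $k$-th largest error is optimal up to a logarithmic factor for all $k\le m/20$ at once (Thm.~\ref{thm:rank}). Its $\ell_1$ error, which can also be achieved in polynomial time (Thm.~\ref{thm:sdp}), is smaller than that of \textit{Hybrid} by a factor of up to $1/\epsilon$.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{
\begin{tabular}{llccc}
\toprule
\textbf{Poisoning} & \textbf{Error} & \textbf{Lower bound in \cite{RIC}} & \textbf{Upper bound from \cite{RIC}} & \textbf{This paper}\\
\midrule
Input & largest & $\Omega(m+\frac{\sqrt n}{\epsilon})$ & $O(m+\frac{\sqrt{nL}}{\epsilon})$ & $\Theta(m+\frac{\sqrt{nL}}{\epsilon})$\\
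Response & largest & $\Omega(\frac m\epsilon+\frac{\sqrt n}{\epsilon})^*$ & $O(\frac m\epsilon+\frac{\sqrt{nL}}{\epsilon})$ & $\Theta(\frac m\epsilon+\frac{\sqrt{nL}}{\epsilon})$\\
Response & $k$-th largest & none & $O(\frac m\epsilon+\frac{\sqrt{nL}}{\epsilon})$ & $\tilde\Theta(m+\frac{m}{\epsilon\sqrt k}+\frac{\sqrt n}{\epsilon})$\\
Response & total & none & $\tilde O(\frac{m^2}{\epsilon}+\frac{n+m\sqrt n}{\epsilon})$ & $\tilde O(m^2+\frac{n+m\sqrt n}{\epsilon})$\\
\bottomrule
\end{tabular}}
\caption{Results for $\epsilon<1/2$ and $k\le m/20$. Here $L=\ln(n/\delta)$, tildes hide factors of $L$, and per-user errors are capped at $n$. The lower bounds of~\cite{RIC} are for non-interactive protocols, and $^*$ also requires bitwise factorability. Ours hold for all interactive protocols.}\label{tab:results}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} The users are the nodes $[n]$ of a simple undirected graph. User $i$ holds the adjacency list $l_i\in\{0,1\}^n$ and has degree $d_i$. Since the graph is undirected, the degree vector is $d=\sum_j l_j$. Throughout,
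\[
n\ge2,\qquad 1\le m<n,\qquad \epsilon>0,\qquad 0<\delta\le 1/10,\qquad L=\ln(n/\delta).
\]

\subsection{Local Differential Privacy for Graphs}
A randomizer is $\epsilon$-edge LDP if changing one bit of its input list changes the probability of each output by a factor of at most $e^\epsilon$. We use two standard examples. The discrete Laplace mechanism adds to the degree an integer $\zeta$ with $\Pr[\zeta=x]\propto e^{-\epsilon|x|}$, so that $\Pr[|\zeta|>t]\le2e^{-\epsilon t}$. Randomized response $\RR_\epsilon$ flips each bit independently with probability $\rho=1/(1+e^\epsilon)$. We write
\[
\lambda=1-2\rho,\qquad V=n\rho(1-\rho),\qquad \sigma=\frac{\sqrt{\rho(1-\rho)}}{\lambda}=\frac{e^{\epsilon/2}}{e^\epsilon-1},\qquad
\nu=\frac{L}{\lambda\ln(1+\sqrt{L/V})}.
\]
The quantity $\nu$ will be the cost of the noise. It is always at least $\sigma\sqrt{nL}$, and it has that order when $L=O(V)$. For $\epsilon\le1$ we have $\lambda=\Theta(\epsilon)$, $\sigma=\Theta(1/\epsilon)$ and $\min\{n,\nu\}=\Theta(\min\{n,\sqrt{nL}/\epsilon\})$.

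\section{Problem Overview}
\subsection{System Setting}\label{sec:setting}
Our protocols use one round and no shared randomness. Our lower bounds allow full interaction in the sense of~\cite{JMNR}. The users and the aggregator then exchange any bounded number of messages, and the transcript so far determines who speaks next. Parties may keep private state, and the aggregator may publish random coins. The last message is the aggregator's estimate $\hd\in(\R\cup\{\bot\})^n$, where $\hd_i=\bot$ flags user $i$ as malicious. As in~\cite{RIC}, we take messages to be discrete.

For a partial transcript $\tau$, let $P_j(\tau\mid l)$ be the product of the conditional probabilities of user $j$'s messages in $\tau$ when $j$ holds $l$. Define $P_0(\tau)$ likewise for the aggregator. An execution then begins with $\tau$ with probability
\begin{equation}\label{eq:factor}
P_0(\tau)\prod_{j=1}^nP_j(\tau\mid l_j).
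\end{equation}
We discard transcripts that no inputs can produce.

\begin{defn}
A protocol is \emph{$\epsilon$-edge LDP} if $P_j(\tau\mid l)\le e^\epsilon P_j(\tau\mid l')$ for every user $j$, every partial transcript $\tau$, and all lists $l,l'$ that differ in one bit.
\end{defn}
For one round this is the definition in~\cite{RIC}. From now on, ``protocol'' means a possibly interactive $\epsilon$-edge LDP protocol.

\subsection{Threat Model}
We use the threat model of~\cite{RIC}. A set $\calM$ of at most $m$ colluding users is fixed before the execution, and the users in $\calH=[n]\setminus\calM$ are honest.
\begin{itemize}
\item \textbf{Input Poisoning.} Each malicious user picks a false list in advance and runs the protocol on it.
\item \textbf{Response Poisoning.} Malicious users send any messages they like.
\end{itemize}
We treat the two attacks together by setting
\[
\kappa=1\ \text{ for input poisoning},\qquad \kappa=\frac{1}{1-e^{-\epsilon}}=\frac{1-\rho}{\lambda}\ \text{ for response poisoning}.
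\]
In the second case $\max\{1,1/\epsilon\}\le\kappa\le1+1/\epsilon$.

\subsection{Motivating Attacks}\label{sec:attacks}
\textbf{Framing Attack.} Let $v$ be an isolated honest user. Privacy implies that the behavior of a user with an edge to $v$ is a mixture in which the behavior without that edge has weight $e^{-\epsilon}$. To fake the edge, a response poisoner therefore needs to control that user only with probability $1-e^{-\epsilon}$. So $m$ corruptions fake about $\kappa m$ edges.

\noindent\textbf{Hiding Attack.} Now let $v$ be malicious and really have those edges, but run the protocol on the empty list. The aggregator sees the same distribution as under framing. User $v$ runs on the same list in both attacks, so the structure of its randomizer plays no role. This is why we do not need factorability.

\section{Quantifying Robustness}
The \emph{error} of an unflagged user $i$ is $|\hd_i-d_i|$. A flagged user has error $\infty$ if honest and $0$ if malicious. The following definitions are relative to $m$, $\delta$ and the type of poisoning.

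\begin{defn}[Honest and Malicious Error~\cite{RIC}]
A protocol has \emph{honest error} $\alpha_1$ if, for every graph and attack, with probability at least $1-\delta$ all honest users have error at most $\alpha_1$. \emph{Malicious error} $\alpha_2$ is defined in the same way over the malicious users. We then say that the protocol has errors $(\alpha_1,\alpha_2)$.
\end{defn}

These measures do not distinguish an attack that harms one user from an attack that harms thousands. We add a measure that does.

\begin{defn}[Rank-$k$ Error]
A protocol has \emph{rank-$k$ error} $\alpha$ if, for every graph and attack, with probability at least $1-\delta$ fewer than $k$ users have error greater than $\alpha$.
\end{defn}

\section{Robustness Lower Bounds for All LDP Protocols}\label{sec:lb}
The results of this section are proved in App.~\ref{app:lb}. Comparing the two attacks of Sec.~\ref{sec:attacks} gives our first bound, which settles the conjecture of~\cite{RIC}.

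\begin{thm}\label{thm:poison}
Every protocol with errors $(\alpha_1,\alpha_2)$ satisfies $\alpha_1+\alpha_2\ge\min\{n-1,\lfloor\kappa m\rfloor\}$.
\end{thm}

Next we bound the cost of the noise. The aggregator does not know in advance which user is hiding edges. It must single out one user among $n$, while raising a false alarm with probability at most $\delta$. This takes $\Omega(L)$ nats of evidence.

\begin{thm}\label{thm:noise}
Every protocol with errors $(\alpha_1,\alpha_2)$ satisfies $\alpha_1+\alpha_2\ge\frac1{36}\min\{n,\nu\}$. This holds even for input poisoning with $m=1$.
\end{thm}

To find the leading constant, we combine three effects in one pair of worlds. In the first world, accomplices fake about $\kappa m$ edges. In the second, accomplices conceal about $\kappa m$ other edges. Further edges are lost in the noise. The relevant quantity is
\begin{equation}\label{eq:Gamma}
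\Gamma=2\kappa m+\sigma\sqrt{2n}\left(\sqrt{\ln\tfrac n\delta}+\sqrt{\ln\tfrac m\delta}\right).
\end{equation}
By the \emph{asymptotic regime} we mean that $n\to\infty$, with $m,\epsilon,\delta$ depending on $n$ so that $\epsilon=O(1)$ and $\Gamma=o(n)$.

\begin{thm}\label{thm:sharp}
In the asymptotic regime, every protocol with errors $(\alpha_1,\alpha_2)$ satisfies $\alpha_1+\alpha_2\ge(\frac12-o(1))\Gamma$. It satisfies $\alpha_1+\alpha_2\ge(1-o(1))\Gamma$ if any one of the following holds:
\begin{equation}\label{eq:cases}
\delta=n^{-\omega(1)},\qquad \kappa m=\omega(\sigma\sqrt{n\ln n}),\qquad m=n^{o(1)}.
\end{equation}
\end{thm}

These attacks have a single target. To attack many users, we make each target honest or malicious by a fair coin. The influence of $\Theta(k)$ such coins on any other user grows only like $\sqrt k$, and a few corrupted users can cancel it.

\begin{thm}\label{thm:rank}
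Let $\epsilon\le1$ and $1\le k\le m/20$. Against response poisoning, every protocol has rank-$k$ error
\[
\Omega\left(\min\left\{n,\ m+\frac{\sqrt n}{\epsilon}+\frac{m}{\epsilon\sqrt{k\ln n}}\right\}\right).
\]
Against input poisoning, the same bound holds without the last term.
\end{thm}

Sec.~\ref{sec:filter} matches this decay in $k$, at the price of a larger error for a few honest users. That price is unavoidable. If every honest user must be protected from framing, then many malicious users can each pose as the victim.

\begin{thm}\label{thm:many}
Let $m\ge2$, and suppose that a protocol has honest error $\alpha_1$ against response poisoning. Let $M=\min\{\lceil n/2\rceil,\lfloor\kappa m/20\rfloor\}$. For some graph and attack, with probability at least $3/5$, at least $\frac12\lfloor m/2\rfloor$ malicious users are unflagged and have error at least $M-\alpha_1$.
\end{thm}

\section{Improving Malicious Error with Witness Counts}\label{sec:witness}
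Our first protocol, \Witness{} (Alg.~\ref{alg:witness}), takes from \textit{Hybrid}~\cite{RIC} the idea of collecting both a randomized list and a noisy degree. It differs in how the reports are used. It computes a \emph{witness count} $w_i$ only from what the other users say about $i$. It then moves $i$'s own report into an interval around $w_i$. This one projection replaces the two consistency checks of \textit{Hybrid}, each of which adds slack. A malformed report is replaced by an arbitrary well-formed one.

\begin{algorithm}[ht]
\caption{\Witness}\label{alg:witness}
\KwIn{privacy parameter $\epsilon$, budget share $c\in(0,1)$, radius $r\ge0$}
\textbf{Each user $j$} sends $q_j=\RR_{c\epsilon}(l_j)$ and $\tilde d_j=d_j+\zeta_j$, where $\zeta_j$ is discrete Laplace with parameter $(1-c)\epsilon$\;
\textbf{The aggregator}, with $\rho$ and $\lambda$ evaluated at $c\epsilon$, computes\\
\Indp
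$y_j[i]=(q_j[i]-\rho)/\lambda$ for $i\ne j$, and $y_j[j]=0$\;
$w=\sum_jy_j$\;
$\hd_i=$ the point of $[w_i-r,\,w_i+r]$ closest to $\tilde d_i$, for each $i$\;
\end{algorithm}

We will show that $|w_i-d_i|\le B(\ell)$ except with probability $2e^{-\ell}$, where
\[
B(\ell)=\kappa m+\frac1\lambda\min\left\{\sqrt{2V\ell}+\frac\ell3,\ \frac{2\ell}{\ln(1+\sqrt{\ell/V})}\right\}.
\]

\begin{thm}\label{thm:witness}
Let $B_1=B(\ln\frac{4n}\delta)$ and $B_2=B(\ln\frac{2m}\delta)$, evaluated at $c\epsilon$, and let $z=\frac{\ln(4n/\delta)}{(1-c)\epsilon}$. \Witness{} is $\epsilon$-edge LDP and has errors $(\max\{z,B_1-r\},\ B_2+r)$.
\end{thm}

The radius trades one error against the other. With $r=B_1$, honest users have the accuracy of the Laplace mechanism. Combining this analysis with Sec.~\ref{sec:lb} gives our main theorem.

\begin{thm}\label{thm:main}
For either type of poisoning, let $\alpha^*$ be the infimum of $\max\{\alpha_1,\alpha_2\}$ over all interactive protocols.
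\begin{enumerate}
\item[(a)] For all $n\ge 2$, $1\le m<n$, $\epsilon>0$ and $\delta\le1/10$,
\[
\tfrac1{76}\min\{n,\ \kappa m+\nu\}\ \le\ \alpha^*\ \le\ \min\{n,\ \kappa m+4\nu\},
\]
and a one-round protocol attains the upper bound.
\item[(b)] In the asymptotic regime, \Witness{} can be tuned to have errors $(o(\Gamma),(1+o(1))\Gamma)$, or to have both errors at most $(\frac12+o(1))\Gamma$. Under any condition in~\eqref{eq:cases}, both choices minimize $\alpha_1+\alpha_2$ up to a factor $1+o(1)$, and $\alpha^*=(\frac12+o(1))\Gamma$.
\end{enumerate}
\end{thm}

The proofs are in App.~\ref{app:witness}. For comparison, consider response poisoning with $\epsilon\to0$. The malicious error guaranteed for \textit{Hybrid} in~\cite[Thm.~4]{RIC} is at least $(8-o(1))(m+\sqrt{2nL})/\epsilon$, whereas $\Gamma\le(2+o(1))(m+\sqrt{2nL})/\epsilon$.

\section{Improving Total Error with Filtering}\label{sec:filter}
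In this section $\epsilon\le1$ and the attack is response poisoning. A malicious user can shift each witness count by about $1/\epsilon$. However, an honest user's report on a signed sum of $k$ coordinates typically has size only $O(k+\sqrt k/\epsilon)$. Truncating near this level stops the adversary from spending its full influence on $k$ targets at once.

\Filter{} (Alg.~\ref{alg:filter}) applies this truncation in every sparse direction and finds a degree vector consistent with all the results. Combining directional estimates in this way is a known method in robust mean estimation~\cite{LM}. With $\lambda$ evaluated at $\epsilon/2$, let
\[
\Lambda=\ln\frac{en}m,\qquad k^*=\min\left\{m,\left\lceil\frac\Lambda{\lambda^2}\right\rceil\right\},\qquad
h_k=\frac{\min\{k,\sqrt{k\Lambda}\}}\lambda,\qquad A_k=2m+\frac{2mh_k}k+\frac{\sqrt{nL}}\lambda .
\]
Write $[x]_a$ for the point of $[-a,a]$ closest to $x$.

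\begin{algorithm}[ht]
\caption{\Filter}\label{alg:filter}
Obtain $y_j$ and $\tilde d_j$ as in Alg.~\ref{alg:witness}, with $c=1/2$\;
\For{$1\le k\le k^*$ and $s\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries}{
$f_s=\sum_j[\langle s,y_j\rangle]_{k+h_k}$\;
impose the linear constraint $|\langle s,g\rangle-f_s|\le kA_k$\;}
Find $g\in\R^n$ that satisfies all constraints (take $g=0$ if there is none)\;
$\hd_i=$ the point of $[g_i-r,\,g_i+r]$ closest to $\tilde d_i$, where $r=2A_{k^*}$\;
\end{algorithm}

Let $R=m+\sqrt{nL}/\epsilon$. Up to the cap at $n$, this is the optimal rate for \emph{input} poisoning.

\begin{thm}\label{thm:filter}
\Filter{} is $\epsilon$-edge LDP and flags nobody. For every graph and response poisoning attack, the following all hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For every $k$, the $k$-th largest error is $O\big(R+\frac m\epsilon\min\{1,\sqrt{\Lambda/k}\}\big)$.
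\item[(b)] Apart from fewer than $k^*=O(\Lambda/\epsilon^2)$ users, all honest users have error $O(L/\epsilon)$ and all malicious users have error $O(R)$.
\item[(c)] $\|\hd-d\|_1=O(nL/\epsilon+mR)$.
\end{enumerate}
\end{thm}

The linear program has $n^{O(k^*)}$ constraints. For the total error, we can replace it with a convex program that reweights the users, in the spirit of~\cite{DKK}.

\begin{thm}\label{thm:sdp}
A polynomial-time aggregator achieves the guarantee of Thm.~\ref{thm:filter}(c) from the same reports.
\end{thm}

The proofs are in Apps.~\ref{app:filter} and~\ref{app:sdp}.

\section{Discussion}
\subsection{Optimality of the Protocols}
Thm.~\ref{thm:main} shows that interaction, shared randomness and flagging together reduce the optimal error by at most a constant factor. In the asymptotic regime, under~\eqref{eq:cases}, they do not even change the leading constant.

The two attacks differ most when $\epsilon$ is small and $\sqrt{nL}/\epsilon\le m\le\epsilon n$. In this range the optimal largest error is $\Theta(m)$ for input poisoning and $\Theta(m/\epsilon)$ for response poisoning. The total error behaves differently. By Thm.~\ref{thm:many}, it is $\Omega(m^2/\epsilon)$ for every protocol with honest error $O(L/\epsilon)$, including \textit{Hybrid}. \Filter{} achieves $O(m^2)$. By Thm.~\ref{thm:rank} with $k=\lfloor m/20\rfloor$, total error $\Omega(m^2)$ is necessary even for input poisoning. So in this range the separation holds for the largest error and disappears for the total error.

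\subsection{Remaining Gaps}
Outside the cases in~\eqref{eq:cases}, we determine the leading constant only within a factor of two. Our bounds on the rank-$k$ error differ by a factor $O(L)$, and we do not know how to achieve Thm.~\ref{thm:filter}(a) in polynomial time. All our results are for pure privacy, and we have not evaluated the protocols empirically.

\section{Related Work}
\textit{Poisoning of LDP Graph Protocols.} The problem, the two error measures, and the method of comparing an honest and a malicious world on a star are due to~\cite{RIC}. Later papers study attacks on particular protocols for graph metrics~\cite{He}, triangle counts~\cite{Han} and dynamic graphs~\cite{Liu}. See~\cite{Survey} for a survey.

\noindent\textit{Poisoning of LDP Protocols for Tabular Data.} Cheu, Smith and Ullman~\cite{CSU} proved that $m$ users can shift any non-interactive binary sum by $\Omega(m/\epsilon)$. Thm.~\ref{thm:poison} is a graph counterpart of that result. Their attack on large domains, which exploits square-root cancellation over a random subset, is the model for Thm.~\ref{thm:rank}. Acharya, Sun and Zhang~\cite{ASZ} sharpened that bound for a stronger adversary. Both papers treat non-interactive protocols, and we handle interaction with a stopping argument. Chhor and Sentenac~\cite{CS} filter corrupted randomized response vectors to estimate a distribution from i.i.d.\ data. In our setting the honest reports have different, worst-case means.

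\noindent\textit{Lower Bound Techniques.} The reduction to randomized response is due to Kairouz, Oh and Viswanath~\cite{KOV}, and its interactive version to Vadhan and Wang~\cite{VW}. The mixture behind the framing attack is familiar from privacy amplification by shuffling~\cite{FMT}. The factor $\sqrt{\ln n}$ in Thm.~\ref{thm:noise} parallels the histogram lower bound of Bassily and Smith~\cite{BS}. Eden et al.~\cite{ELRS} prove interactive edge LDP lower bounds, without poisoning, by a reduction from summation.

\section{Conclusion}
We have determined the optimal error of LDP degree estimation under both input and response poisoning, with no restriction on the form of the protocol. Response poisoning is the stronger attack, as conjectured in~\cite{RIC}, but a suitable aggregator confines its additional effect to $\tilde O(1/\epsilon^2)$ users.

\begin{thebibliography}{99}\small
\bibitem{ASZ} J. Acharya, Z. Sun, and H. Zhang. Robust testing and estimation under manipulation attacks. ICML, 2021.
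\bibitem{BS} R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CSU} A. Cheu, A. Smith, and J. Ullman. Manipulation attacks in local differential privacy. IEEE S\&P, 2021.
\bibitem{CS} J. Chhor and F. Sentenac. Robust estimation of discrete distributions under local differential privacy. ALT, 2023.
\bibitem{DKK} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
\bibitem{ELRS} T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. ICALP, 2023.
\bibitem{FMT} V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.
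\bibitem{Han} T. Han, W. Tong, Z. Wang, and S. Zhong. Data poisoning attacks to locally differentially private triangle counting protocols. arXiv:2611.23701, 2026.
\bibitem{He} X. He et al. Data poisoning attacks to local differential privacy protocols for graphs. ICDE, 2025.
\bibitem{JMNR} M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.
\bibitem{KB} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica} 34, 1980.
\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
\bibitem{Survey} X. Li, X. Ren, S. Yang, Q. Han, K. Lei, and H. Wang. Data poisoning attacks and defenses to local differential privacy protocols: A survey. arXiv:2612.02541, 2026.
\bibitem{Liu} S. Liu, Y. Bao, H. Zhao, Y. Zhang, G. Yuan, and Y. Cao. Poisoning attacks to local differential privacy protocols for dynamic graphs. arXiv:2611.34340, 2026.
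\bibitem{LM} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. \emph{Annals of Statistics} 49, 2021.
\bibitem{RIC} A. Roy Chowdhury, J. Imola, and K. Chaudhuri. Robust locally differentially private graph analysis. arXiv:2210.14376, revised version (first posted 2022).
\bibitem{Stout} W. F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.
\bibitem{VW} S. Vadhan and T. Wang. Concurrent composition of differential privacy. TCC, 2021.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proofs of Lower Bounds}\label{app:lb}
\subsection{Definitions and Preliminary Results}
Besides the inequalities of Chernoff, Hoeffding and Pinsker, we use the following facts.

\begin{fact}[\cite{KB}]\label{fact:median}
A binomial variable $X$ with mean $\mu$ has $\Pr[X\le\lceil\mu\rceil]\ge\frac12$ and $\Pr[X\ge\lfloor\mu\rfloor]\ge\frac12$.
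\end{fact}

\begin{fact}[Bounded differences~\cite{BLM}]\label{fact:mcd}
Let $F$ be a function of $K$ independent variables, each of which can change $F$ by at most $\theta$. For $t\ge0$, we have $\E e^{t(F-\E F)}\le e^{t^2K\theta^2/8}$ and $\Pr[|F-\E F|>t]\le2e^{-2t^2/(K\theta^2)}$.
\end{fact}

\begin{fact}[{Kolmogorov, see \cite[Thm.~5.2.2]{Stout}}]\label{fact:kol}
For every $\gamma>0$ there are $a,b>0$ with the following property. Let $S$ be a sum of independent centered variables in $[-1,1]$, with variance $s^2$. If $a\le x\le bs$, then $\Pr[S>xs]\ge e^{-(1+\gamma)x^2/2}$.
\end{fact}

A \emph{strategy} for user $j$ is a nonnegative function $P$ on partial transcripts such that $P(\emptyset)=1$, $\sum_yP(\tau y)=P(\tau)$ if $j$ speaks after $\tau$, and $P(\tau y)=P(\tau)$ otherwise. Each $P_j(\cdot\mid l)$ is a strategy. Conversely, a response poisoner can play any strategy $P$ by sending $y$ with probability $P(\tau y)/P(\tau)$. Formula~\eqref{eq:factor} holds for arbitrary strategies, and it is linear in each one. Hence a user who draws a strategy at random, independently of the others, in effect plays the average strategy.

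The next lemma is known (see~\cite{KOV,VW}). We include its short proof.

\begin{lemma}\label{lem:mix}
Let $P^0,P^1$ be strategies of one user with $e^{-\theta}P^0\le P^1\le e^\theta P^0$, where $\theta>0$. There are strategies $Q^0,Q^1$ such that, for $x\in\{0,1\}$,
\begin{align}
P^x&=\tfrac{e^\theta}{1+e^\theta}\,Q^x+\tfrac1{1+e^\theta}\,Q^{1-x},\label{eq:rr}\\
P^x&=e^{-\theta}P^{1-x}+(1-e^{-\theta})\,Q^x.\label{eq:clone}
\end{align}
\end{lemma}
\begin{proof}
Let $Q^x=(e^\theta P^x-P^{1-x})/(e^\theta-1)$. It is nonnegative by assumption, and affine combinations preserve the other conditions on a strategy. Both identities follow by substitution.
\end{proof}

Suppose that each user $j$ in some set plays $P_j^{x_j}$ from such a pair, and that all other strategies are fixed. By~\eqref{eq:rr}, the transcript is a randomized function of $\RR_\theta(x)$, and this function does not depend on $x$.

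Call a user a \emph{liar} if it runs the protocol on a list that differs from its true list in one bit.

\begin{lemma}\label{lem:liars}
Consider an execution with $M$ liars and $m_0$ further users who run on arbitrary false lists, all other users being honest. Regard the $m_0$ users as malicious. Suppose that a guarantee on the errors of the non-liars fails with probability at most $\beta$ under every attack by at most $m$ users. In this execution, it fails with probability at most $\beta+\Pr[\Bin(M,1/\kappa)>m-m_0]$.
\end{lemma}
\begin{proof}
Corrupt the $m_0$ users, and corrupt each liar independently with probability $1/\kappa$. For input poisoning, this is the given execution. For response poisoning, apply Lemma~\ref{lem:mix} with $\theta=\epsilon$ to each liar's strategies $P^0$ on its true list and $P^1$ on its false list. Let the corrupted liars play $Q^1$ and the others behave honestly. By~\eqref{eq:clone}, the transcript has the same law as in the given execution. Now condition on the corrupted set.
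\end{proof}

We say that user $i$ \emph{stands out} if $\hd_i=\bot$ or $\hd_i>\alpha_1+1$. Whenever the bounds $(\alpha_1,\alpha_2)$ are met, an honest user of degree at most $1$ does not stand out, and a malicious user of degree greater than $\alpha_1+\alpha_2+1$ does.

\subsection{Proof of Theorem~\ref{thm:poison}}
Let $M=\min\{n-1,\lfloor\kappa m\rfloor\}$. Fix a user $v$ and a set $T$ of $M$ other users.

In the honest world, the graph is empty, and the users in $T$ are liars who claim an edge to $v$. Since $M/\kappa\le m$, Lemma~\ref{lem:liars} and Fact~\ref{fact:median} show that $\hd_v\in[-\alpha_1,\alpha_1]$ with probability at least $\frac12-\delta\ge0.4$.

In the malicious world, the graph is the star that joins $v$ to $T$. Only $v$ is malicious, and it runs on the empty list. With probability at least $0.9$, either $\hd_v=\bot$ or $\hd_v\ge M-\alpha_2$.

Every user runs on the same list in both worlds, so $\hd_v$ has the same law in both. The two events must therefore intersect, which gives $M-\alpha_2\le\alpha_1$. \qed

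\subsection{Proof of Theorem~\ref{thm:noise}}
Let $S=\alpha_1+\alpha_2$, which is at least $1$ by Thm.~\ref{thm:poison}. Put $D=\lfloor S\rfloor+2$, so that $S+1<D\le3S$, and put $N=n-1\ge n/2$. If $D>N/2$, then $S>n/12$ and we are done. So assume that $p=D/N\le\frac12$.

Let $E_v$ be the event that $v$ is the only user who stands out. In the honest world, the graph is empty and there is no attack. The events $E_v$ are disjoint and their union has probability at most $\delta$. Fix $v$ for which $E_v$ has probability at most $\delta/n$.

In the malicious world, each other user is joined to $v$ independently with probability $p$, and there are no further edges. Only $v$ is malicious, and it runs on the empty list. By Fact~\ref{fact:median}, $d_v\ge D$ with probability at least $\frac12$. Hence $E_v$ has probability at least $(1-2\delta)/2\ge0.4$.

Write $\mathrm{kl}$ for the KL divergence between Bernoulli laws, and recall that $\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2$. By data processing, the divergence of the malicious transcript from the honest one is at least $0.4L-\ln2$. This is at least $L/6$, since $L\ge\ln20$.

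By Lemma~\ref{lem:mix}, the two transcripts are the same randomized function of $N$ independent bits. These bits have mean $\rho$ in the honest world and $\rho'=\rho+\lambda p\le\frac12$ in the malicious world. Therefore
\begin{equation}\label{eq:kl}
\frac L6\le N\big(\mathrm{kl}(\rho'\|\rho)+\mathrm{kl}(\rho\|\rho')\big)
=\lambda D\ln\left(1+\frac{\lambda p}{\rho(1-\rho')}\right)\le\lambda D\ln\left(1+\frac{4\lambda D}V\right).
\end{equation}
Let $x=\sqrt{L/V}$ and suppose that $D<\nu/12$, that is, $\lambda D<L/(12\ln(1+x))$. Since $\ln(1+x)\ge x/(1+x)$, we get $1+4\lambda D/V\le1+x(1+x)/3\le(1+x)^2$. The right side of~\eqref{eq:kl} is then less than $L/6$, a contradiction. So $S\ge D/3\ge\nu/36$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Since $\epsilon=O(1)$, we have $\rho=\Omega(1)$, $\sigma=\Omega(1)$ and $\kappa=O(\sigma)$. From $\sigma\sqrt{nL}\le\Gamma=o(n)$ and $L\ge\ln n$, it follows that
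\begin{equation}\label{eq:small}
L=o(n),\qquad \sigma L=o(\Gamma),\qquad \sigma\sqrt n=o(\Gamma).
\end{equation}
We first solve the testing problem to which we will reduce.

\begin{lemma}\label{lem:test}
Let $N=(1-o(1))n$, $0\le D\le N$ and $\beta_0,\beta_1\in[e^{-L},0.3]$. Let $\mu_0$ be the law of $\RR_\epsilon(0^N)$, and let $\mu_1$ be the law of $\RR_\epsilon(x)$ for a uniform $x\in\{0,1\}^N$ with $D$ ones. Suppose that a randomized test accepts with probability at most $\beta_0$ under $\mu_0$ and at least $1-\beta_1$ under $\mu_1$. Then $D\ge1$ and
\[
D\ge\sigma\sqrt{2n}\left(\sqrt{\ln(1/\beta_0)}+\sqrt{\ln(1/\beta_1)}\right)-o(\Gamma).
\]
\end{lemma}
\begin{proof}
The two laws differ, so $D\ge1$. Let $X$ be the number of observed ones. Under either law, $X$ is distributed as a sum of $N$ independent Bernoulli variables, with variance $s^2=N\rho(1-\rho)=\Theta(n)$. Its means satisfy $\E_1X-\E_0X=\lambda D$. The likelihood ratio at an observation $b$ is $\E_x\prod_{j:x_j=1}e^{\epsilon(2b_j-1)}$. This is symmetric and nondecreasing in each $b_j$, so it is a nondecreasing function of $X$.

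Fix $\gamma\in(0,1)$. For $i\in\{0,1\}$, let $t_i=(1-\gamma)\sqrt{2\ln(1/\beta_i)}$ if $\ln(1/\beta_i)\ge\gamma^2L$, and let $t_i=0$ otherwise. In both cases $t_i\ge\sqrt{2\ln(1/\beta_i)}-\gamma\sqrt{2L}$. For large $n$,
\[
\mu_0[X>\E_0X+t_0s]>\beta_0\qquad\text{and}\qquad\mu_1[X<\E_1X-t_1s]>\beta_1 .
\]
If $t_i=0$, this follows from the central limit theorem and $\beta_i\le0.3$. Otherwise $t_i\to\infty$ and $t_i=O(\sqrt L)=o(s)$, so it follows from Fact~\ref{fact:kol} and $(1+\gamma)(1-\gamma)^2<1$.

By the first inequality and the Neyman--Pearson lemma, $\mu_1[X>\E_0X+t_0s]\ge1-\beta_1$. The second inequality then forces $\E_0X+t_0s<\E_1X-t_1s$. Thus $D>(t_0+t_1)s/\lambda=(t_0+t_1)\sigma\sqrt N$. Since $\gamma$ is arbitrary and $\sigma\sqrt{nL}\le\Gamma$, the lemma follows.
\end{proof}

Let $S=\alpha_1+\alpha_2$. We may assume that $S\le\Gamma$. Set $M=\lfloor\kappa\max\{0,m-\sqrt{2mL}\}\rfloor$. By~\eqref{eq:small},
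\[
0\le\kappa m-M\le\sqrt{2(\kappa m)(\kappa L)}+1=o(\Gamma).
\]
A binomial variable with mean $\mu\le m$ is at least $m$ with probability at most $e^{-(m-\mu)^2/(2m)}$. Hence $\Pr[\Bin(M,1/\kappa)\ge m]\le e^{-L}\le\delta$, which also holds trivially if $M=0$. By Lemma~\ref{lem:liars}, with $M$ liars and at most one further malicious user, all non-liars meet their error bounds except with probability $3\delta$.

\medskip\noindent\textbf{Liars in both worlds.} Fix $v$. Split the other users into sets $T_1,T_2$ of size $M$ and a set $W$ of size $(1-o(1))n$. Let $D\ge0$ be the least integer with $2M+D>S+1$, so that $D=o(n)$.

In the honest world, the graph is empty and the users in $T_1$ are liars who claim an edge to $v$. In the malicious world, the graph is the star that joins $v$ to $T_1$, $T_2$ and a uniform $D$-subset of $W$. There, $v$ is malicious and runs on the empty list, and the users in $T_2$ are liars who deny their edge.

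User $v$ stands out with probability at most $3\delta$ in the first world and at least $1-3\delta$ in the second. All users outside $W$ run on the same lists in both worlds. Lemma~\ref{lem:mix} therefore yields a test as in Lemma~\ref{lem:test}, with $\beta_0=\beta_1=3\delta$. Since $D\ge1$, minimality gives $S\ge2M+D-2$. Using~\eqref{eq:small},
\begin{equation}\label{eq:lb1}
S\ge2\kappa m+2\sigma\sqrt{2n\ln(1/\delta)}-o(\Gamma).
\end{equation}

\noindent\textbf{An unknown target.} Fix a set $T$ of $M$ users. For $v\notin T$, let $E_v$ be the event that $v$ is the only user outside $T$ who stands out. In the honest world, the graph is empty and there is no attack. Choose $v\notin T$ for which $E_v$ has probability at most $\delta/(n-M)$ in this world.

Let $W=[n]\setminus(T\cup\{v\})$, and let $D\ge0$ be the least integer with $M+D>S+1$. In the malicious world, the graph is the star that joins $v$ to $T$ and a uniform $D$-subset of $W$. User $v$ is malicious and runs on the empty list, and the users in $T$ are liars who deny their edge. Then $E_v$ has probability at least $1-3\delta$. As before, Lemma~\ref{lem:test} applies, now with $\beta_0=\delta/(n-M)$ and $\beta_1=3\delta$. Since $S\ge M+D-2$,
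\begin{equation}\label{eq:lb2}
S\ge\kappa m+\sigma\sqrt{2n}\left(\sqrt L+\sqrt{\ln(1/\delta)}\right)-o(\Gamma).
\end{equation}

\noindent\textbf{Comparison with $\Gamma$.} The main term of~\eqref{eq:lb2} is always at least $\Gamma/2$. It falls short of $\Gamma$ by at most $\kappa m+\sigma\sqrt{2n\ln m}$, which is $o(\Gamma)$ if $m=n^{o(1)}$. The main term of~\eqref{eq:lb1} falls short of $\Gamma$ by at most $2\sigma\sqrt{2n\ln n}$, which is $o(\Gamma)$ in the other two cases of~\eqref{eq:cases}. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}
Let $\alpha$ be the rank-$k$ error. Fix $K=10k\le m/2$ users as \emph{targets}, and call the other $N=n-K\ge n/2$ users \emph{witnesses}. It suffices to prove each of the three terms separately, capped at $n$. Only the last uses response poisoning.

\medskip\noindent\textbf{The term $m$.} Let $T$ be a set of $\min\{m,N\}\ge m/2$ witnesses. In one world, the graph is empty, and the users in $T$ are malicious and claim edges to all targets. In the other, these edges exist, and the targets are malicious and run on the empty list. The outputs have the same law. If $2\alpha<|T|$, then for any output each target has error above $\alpha$ in at least one world. So in one of the worlds at least $K/2\ge k$ targets do. The two failure probabilities then sum to at least $1$, which is impossible. Hence $\alpha\ge m/4\ge5$.

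\medskip\noindent\textbf{A random instance.} Fix $p\in(0,1]$ and draw $u\in\{0,1\}^K$ uniformly. If $u_i=0$, target $i$ is honest and isolated. If $u_i=1$, it is malicious and is joined to each witness independently with probability $p$. There are no other edges, and every target runs on the empty list. The attack may also corrupt some witnesses.

\begin{claim}\label{claim:assouad}
Suppose that $\Pr[|\calM|>m]\le0.1$. Suppose also that, for each $i$, the laws of the transcript given $u_i=0$ and given $u_i=1$ have total variation distance at most $\frac15$. Then $\alpha\ge Np/4\ge np/8$.
\end{claim}
\begin{proof}
Suppose that $\alpha<Np/4$, so that $Np>20$. Guess $u_i=0$ if $\hd_i\in[-\alpha,\alpha]$, and guess $u_i=1$ otherwise. The guess is wrong with probability at least $\frac12(1-\frac15)=0.4$. A wrong guess means that target $i$ has error above $\alpha$, unless $u_i=1$ and $d_i\le Np/2$. By Chernoff's bound, this exception has probability at most $\frac12e^{-Np/8}<0.05$. So the expected number of targets with error above $\alpha$ is at least $0.35K$. But the rank-$k$ guarantee bounds it by $k+(\delta+0.1)K\le0.3K$.
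\end{proof}

Given $u$, the lists of the witnesses are independent. An honest witness $j$ therefore plays in effect $P_j^u=\E[P_j(\cdot\mid l_j)\mid u]$, which is positive on all retained transcripts. Changing $u_i$ from $0$ to $1$ adds one edge to $l_j$ with probability $p$. This multiplies $P_j^u(\tau)$ by a factor in
\begin{equation}\label{eq:lip}
[\,1-p+pe^{-\epsilon},\ 1-p+pe^\epsilon\,]\subseteq[e^{-\theta},e^\theta],\qquad\text{where }\theta=2p\epsilon .
\end{equation}

\noindent\textbf{The term $\sqrt n/\epsilon$.} Corrupt no witnesses, and let $u,u'$ differ in one bit. By~\eqref{eq:lip} and Lemma~\ref{lem:mix}, the two transcripts are the same randomized function of $\RR_\theta(0^N)$ and $\RR_\theta(1^N)$. Their KL divergence is thus at most $N\theta\tanh(\theta/2)\le N\theta^2/2$. By Pinsker's inequality, their total variation distance is at most $p\epsilon\sqrt n$. Averaging over the other bits of $u$, we see that Claim~\ref{claim:assouad} applies with $p=\min\{1,1/(5\epsilon\sqrt n)\}$. So $\alpha\ge\min\{n/8,\sqrt n/(40\epsilon)\}$.

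\medskip\noindent\textbf{The last term.} Corrupt each witness independently with probability $\eta=m/(20n)$. Since $K\le m/2$, Markov's inequality gives $\Pr[|\calM|>m]\le0.1$. Let $\bar P_j=\E_uP_j^u$. Let $\bar\mu$ be the law of the transcript when each witness plays $\bar P_j$, and write $\bar\mu(\tau)$ for the probability of the prefix $\tau$. The corrupted witnesses will steer the transcript towards $\bar\mu$, which does not depend on $u$.

Fix $u$, and let $Z_j^u=P_j^u/\bar P_j$. Call $\tau$ \emph{good for $j$} if $(1-\eta)Z_j^u\le1$ on $\tau$ and on all its prefixes, and \emph{bad for $j$} otherwise. Define
\[
\tilde P_j(\tau)=(1-\eta)P_j^u(\tau)\,\mathbf 1[\tau\text{ is good for }j],\qquad H_j=\bar P_j-\tilde P_j\ge0 .
\]
Then $H_j(\emptyset)=\eta$, and $H_j$ does not change when another party speaks. When $j$ speaks after $\tau$, we have $\sum_y\tilde P_j(\tau y)\le\tilde P_j(\tau)$, so $\sum_yH_j(\tau y)\ge H_j(\tau)$. A corrupted witness $j$ sends $y$ with probability proportional to $H_j(\tau y)$, or arbitrarily if all these weights vanish. Call this strategy $Q_j$. Induction on the length of $\tau$ gives $\eta Q_j\le H_j$, that is,
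\begin{equation}\label{eq:dom}
\tilde P_j+\eta Q_j\le\bar P_j .
\end{equation}

Let $\mu_u$ be the law of the attacked transcript given $u$. Let $\mathcal B$ be the event that the transcript is bad for some uncorrupted witness. Write $C(\tau)$ for the factors in~\eqref{eq:factor} that belong to the aggregator and the targets. Summing over the corrupted set, the probability that the complete transcript is $\pi$ and $\mathcal B$ does not occur equals
\[
C(\pi)\prod_j\big(\tilde P_j(\pi)+\eta Q_j(\pi)\big)\le\bar\mu(\pi).
\]
Hence $\TV(\mu_u,\bar\mu)\le\Pr[\mathcal B\mid u]$.

Let $F_j$ be the set of partial transcripts that are bad for $j$ but whose proper prefixes are good for $j$. If $\mathcal B$ occurs, consider the shortest prefix $\tau$ that is bad for an uncorrupted witness $j$. Then $\tau\in F_j$. A message changes only its sender's ratio, so $\tau$ is still good for all other uncorrupted witnesses. By~\eqref{eq:dom},
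\[
\Pr[\mathcal B\mid u]\le\sum_j\sum_{\tau\in F_j}C(\tau)P_j^u(\tau)\prod_{j'\ne j}\big(\tilde P_{j'}(\tau)+\eta Q_{j'}(\tau)\big)\le\sum_j\sum_{\tau\in F_j}\bar\mu(\tau)Z_j^u(\tau).
\]
On $F_j$ we have $Z_j^u>1/(1-\eta)\ge e^\eta$, so $Z_j^u\le e^{-(t-1)\eta}(Z_j^u)^t$ for every $t\ge1$. Moreover, $\bar\mu Z_j^u$ is the law obtained from $\bar\mu$ by switching $j$ to $P_j^u$, so $Z_j^u$ is a martingale under $\bar\mu$. No element of $F_j$ is a prefix of another. Jensen's inequality therefore gives
\[
\Pr[\mathcal B\mid u]\le e^{-(t-1)\eta}\sum_j\E_{\pi\sim\bar\mu}\big[Z_j^u(\pi)^t\big].
\]

We now average over $u$. For fixed $\pi$, by~\eqref{eq:lip} each bit of $u$ changes $\ln P_j^u(\pi)$ by at most $\theta$. Also $\E_u\ln P_j^u(\pi)\le\ln\bar P_j(\pi)$. Fact~\ref{fact:mcd} thus gives $\E_uZ_j^u(\pi)^t\le e^{t^2K\theta^2/8}$. Choose
\[
p=\min\left\{1,\frac\eta{2\epsilon\sqrt{K\ln n}}\right\},\qquad t=\frac{4\ln n}\eta .
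\]
Then $t^2K\theta^2/8\le2\ln n$. Since $n>m\ge20$,
\[
\E_u\TV(\mu_u,\bar\mu)\le n\,e^{\eta-4\ln n+2\ln n}=e^\eta/n<0.1 .
\]
By convexity and the triangle inequality, the laws given $u_i=0$ and $u_i=1$ are within $2\E_u\TV(\mu_u,\bar\mu)<\frac15$ of each other. Claim~\ref{claim:assouad} yields $\alpha\ge\min\{n/8,\ m/(320\epsilon\sqrt{10k\ln n})\}$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}
Take disjoint sets $U$ and $T$ of sizes $\lfloor m/2\rfloor$ and $M$. Let the graph consist of all edges between $U$ and $T$. The users in $U$ are malicious and run on the empty list.

Fix $v\in U$. Consider a second world in which $v$'s edges are deleted, $v$ is honest, and the users in $T$ are liars who still claim an edge to $v$. All users run on the same lists as before. By Markov's inequality, $\Pr[\Bin(M,1/\kappa)>m/2]\le0.1$. So Lemma~\ref{lem:liars} gives $\hd_v\in[-\alpha_1,\alpha_1]$ with probability at least $0.8$, in both worlds.

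This holds for every $v\in U$. By Markov's inequality again, in the first world, with probability at least $3/5$, at least half of $U$ receives an estimate in $[-\alpha_1,\alpha_1]$. Each of these users has degree $M$. \qed

\section{Proofs of Algorithmic Guarantees}
All our protocols are $\epsilon$-edge LDP by composition. For an honest user $j$, write $y_j=l_j+\xi_j$. The entries $\xi_j[i]$ are independent and centered, and each lies in an interval of length $1/\lambda$. By a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:lap}
|\tilde d_i-d_i|\le z=\frac{\ln(4n/\delta)}{(1-c)\epsilon}\qquad\text{for all }i\in\calH .
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:witness} and~\ref{thm:main}}\label{app:witness}
\begin{lemma}\label{lem:w}
For every graph, attack, user $i$ and $\ell>0$, we have $\Pr[|w_i-d_i|>B(\ell)]\le2e^{-\ell}$.
\end{lemma}
\begin{proof}
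We have $w_i-d_i=\sum_j(y_j[i]-l_j[i])$. Under response poisoning, a malicious user $j\ne i$ has $y_j[i]\in\{-\rho/\lambda,(1-\rho)/\lambda\}$, so its term has absolute value at most $(1-\rho)/\lambda=\kappa$. Under input poisoning, condition on the false lists. Each malicious term is then a shift of at most $1=\kappa$ plus independent centered noise.

In both cases $|w_i-d_i|\le\kappa m+|X|/\lambda$, where $X$ is a sum of independent centered variables in $[-1,1]$ with variance at most $V$. The inequalities of Bernstein and Bennett~\cite[Ch.~2]{BLM} state that
\[
\Pr\big[|X|>\sqrt{2V\ell}+\ell/3\big]\le2e^{-\ell},\qquad \Pr[|X|>t]\le2e^{-V\phi(t/V)},
\]
where $\phi(a)=(1+a)\ln(1+a)-a\ge\frac a2\ln(1+a)$. Let $x=\sqrt{\ell/V}$ and $t=2\ell/\ln(1+x)$. Then $t/V\ge x$, so $V\phi(t/V)\ge\frac t2\ln(1+x)=\ell$.
\end{proof}

\noindent\textbf{Honest Error.} With probability at least $1-\delta$, \eqref{eq:lap} holds and $|w_i-d_i|\le B_1$ for all $i$. For an honest user $i$, the projection then satisfies
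\[
\hd_i\le\max\{\tilde d_i,\ w_i-r\}\le d_i+\max\{z,\ B_1-r\}.
\]
The lower bound on $\hd_i$ is symmetric.

\medskip\noindent\textbf{Malicious Error.} By a union bound over $\calM$, with probability at least $1-\delta$ every malicious $i$ has $|w_i-d_i|\le B_2$. Since $|\hd_i-w_i|\le r$, this proves Thm.~\ref{thm:witness}. \qed

\medskip\noindent\textbf{Theorem~\ref{thm:main}(a).} Thms.~\ref{thm:poison} and~\ref{thm:noise} give
\[
\min\{n,\kappa m+\nu\}\le\min\{n,\kappa m\}+\min\{n,\nu\}\le(2+36)(\alpha_1+\alpha_2)\le76\max\{\alpha_1,\alpha_2\}.
\]
For the upper bound, spend the whole budget on randomized response and output $w$. By Lemma~\ref{lem:w} with $\ell=\ln(2n/\delta)\in[L,2L]$, both errors are at most $B(\ell)\le\kappa m+4\nu$. If this exceeds $n$, output $0$ instead.

\medskip\noindent\textbf{Theorem~\ref{thm:main}(b).} Take $c=1-(L/n)^{1/4}$, which tends to $1$ by~\eqref{eq:small}. Since $\epsilon=O(1)$, replacing $\epsilon$ by $c\epsilon$ changes $\kappa$ and $\sigma$ by factors $1+o(1)$, and both $1/\lambda$ and $1/\epsilon$ are $O(\sigma)$. Hence $z=O(\sigma L^{3/4}n^{1/4})=o(\Gamma)$. The first expression in $B(\ell)$, together with~\eqref{eq:small}, gives $B_1+B_2\le(1+o(1))\Gamma$. Now apply Thm.~\ref{thm:witness} with $r=B_1$, or with $r=(B_1-B_2)/2\ge0$. Optimality follows from Thm.~\ref{thm:sharp}. \qed

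\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}
\begin{claim}
With probability at least $1-\delta/2$, the vector $g=d$ satisfies all constraints.
\end{claim}
\begin{proof}
Fix $s$ with $k$ nonzero entries. We have $\langle s,d\rangle=\sum_j\langle s,l_j\rangle$ and $|\langle s,l_j\rangle|\le k$. The difference $f_s-\langle s,d\rangle$ has three sources.

\emph{Malicious terms.} Each differs from $\langle s,l_j\rangle$ by at most $2k+h_k$, for a total of at most $m(2k+h_k)$.

\emph{Bias of the honest terms.} Truncation changes the term of an honest user $j$ by at most $(|\langle s,\xi_j\rangle|-h_k)_+$. This is zero if $h_k=k/\lambda$. Otherwise $h_k=\sqrt{k\Lambda}/\lambda$, and by Hoeffding's inequality its expectation is at most
\[
\int_{h_k}^\infty2e^{-2\lambda^2t^2/k}\,dt\le\frac{k}{2\lambda^2h_k}e^{-2\Lambda}=\frac{h_k}{2\Lambda}e^{-2\Lambda}\le\frac{mh_k}n .
\]
So the total bias is at most $mh_k$.

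\emph{Fluctuation of the honest terms.} Their sum depends on at most $nk$ independent bits. Truncation is $1$-Lipschitz, so each bit changes the sum by at most $1/\lambda$. By Fact~\ref{fact:mcd}, the sum is within $k\sqrt{nL}/\lambda$ of its mean except with probability $2(\delta/n)^{2k}$.

The three bounds add up to $kA_k$. There are at most $(2n)^k\le n^{2k}$ choices of $s$ for each $k$. The total failure probability is therefore at most $\sum_{k\ge1}2\delta^{2k}\le\delta/2$.
\end{proof}

Assume this event and~\eqref{eq:lap}. Both $g$ and $d$ are feasible, so $|\langle s,g-d\rangle|\le2kA_k$ for every constraint. Let $s$ be the sign pattern of the $k$ entries of $g-d$ that are largest in absolute value. This shows that
\begin{equation}\label{eq:topk}
\text{the $k$ largest values of $|g_i-d_i|$ have average at most $2A_k$, for all $k\le k^*$.}
\end{equation}

Next we check that $r=2A_{k^*}=O(R)$. We have $mh_{k^*}/k^*\le m\sqrt{\Lambda/k^*}/\lambda$. If $k^*\ge\Lambda/\lambda^2$, this is at most $m$. Otherwise $k^*=m$, and it equals $\sqrt{m\Lambda}/\lambda\le\sqrt n/\lambda$.

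Every user has $|\hd_i-d_i|\le|g_i-d_i|+r$. By~\eqref{eq:topk}, the $k$-th largest error is at most $2A_k+r$ for $k\le k^*$, and at most $2r$ for larger $k$. This proves (a).

Call $i$ \emph{exceptional} if $|g_i-d_i|>r$. By~\eqref{eq:topk}, fewer than $k^*$ users are exceptional. For any other user, $d_i$ lies in $[g_i-r,g_i+r]$, so the error is at most $\min\{2r,|\tilde d_i-d_i|\}$. Together with~\eqref{eq:lap}, this proves (b).

By~\eqref{eq:topk}, the exceptional users have total error at most $2k^*r\le2mr$. Hence $\|\hd-d\|_1\le nz+4mr$, which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}
Let $Y$ be the matrix with rows $y_j$, let $\|\cdot\|$ be the spectral norm, and put $\Delta=3\sqrt{n+L}/\lambda$. The aggregator solves the convex program
\[
\text{minimize }\|\mathrm{diag}(\omega)Y-X\|\quad\text{over }\omega\in[0,1]^n,\ X\in[0,1]^{n\times n}\ \text{ with }\sum_j(1-\omega_j)\le m
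\]
to additive accuracy $\Delta$. This takes polynomial time, for example by the projected subgradient method. It sets $g=\sum_j\omega_jy_j$ and $r=2m+\sqrt{nL}/\lambda+3\Delta=O(R)$. It outputs the point of $[g_i-r,g_i+r]$ closest to $\tilde d_i$.

Let $\Xi$ have rows $\xi_j$ for $j\in\calH$ and zero rows elsewhere. There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|\Xi\|\le2\max_{x,x'\in\mathcal N}x^\top\Xi x'$~\cite[Sec.~4.4]{Ver}. By Hoeffding's inequality,
\[
\Pr[\|\Xi\|>\Delta]\le81^ne^{-4.5(n+L)}\le\frac\delta4,\qquad
\Pr\Big[\Big\|\sum_{j\in\calH}\xi_j\Big\|_\infty>\frac{\sqrt{nL}}\lambda\Big]\le2ne^{-2L}\le\frac\delta4 .
\]
Assume that neither event occurs and that~\eqref{eq:lap} holds. One feasible point takes $\omega_j=1$ and $X_j=l_j$ for honest $j$, and $\omega_j=0$ and $X_j=0$ for malicious $j$. Its value is $\|\Xi\|\le\Delta$, so the computed solution has value at most $2\Delta$. Write $g-d=a+b$, where
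\begin{align*}
a&=\sum_{j\in\calH}\xi_j-\sum_{j\in\calH}(1-\omega_j)l_j+\sum_{j\in\calM}(X_j-l_j),\\
b&=-\sum_{j\in\calH}(1-\omega_j)\xi_j+\sum_{j\in\calM}(\omega_jy_j-X_j).
\end{align*}
Then $\|a\|_\infty\le\sqrt{nL}/\lambda+2m$. The vector $(1-\omega_j)_j$ and the indicator vector of $\calM$ both have Euclidean norm at most $\sqrt m$. So $\|b\|_2\le3\Delta\sqrt m$.

If $|g_i-d_i|>r$, then $|b_i|>3\Delta$, so there are at most $m$ such users. Let $U$ consist of these users and the malicious ones, so that $|U|\le2m$. Every user outside $U$ has error at most $z$. The users in $U$ have total error at most
\[
\sum_{i\in U}(|a_i|+|b_i|+r)\le4mr+\sqrt{2m}\,\|b\|_2=O(mR).
\]
Hence $\|\hd-d\|_1=O(nL/\epsilon+mR)$. \qed

\end{document}
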